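# Sorted IQDOT: Transcendental Anchors and the Resolution of Fast Geometric Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing distributions up to isometry in quasi-linear time is a basic goal of geometric learning. Integral-QDOT (IQDOT) approaches it by attaching a curve of quantile-weighted anchors to each distribution and recording the distances to them. Its metric property is proved for one coupling shared by all anchors, whereas its $\mathcal O(n\log n)$ algorithm sorts the distances to each anchor separately. We ask what the sorted quantity determines. Anchors that span the space are not enough: there are counterexamples with ten points in the plane. We prove that the sorted quantity is a metric on compactly supported distributions whose anchors lie on no algebraic hypersurface, which is a generic condition. Thus one curve of one-dimensional laws, observed from unknown positions, determines a distribution of any dimension. With $k$ generic quantile levels, a generic density in $\mathbb R^d$ is determined to within $k^{-1/(d-1)}$, and this order is sharp. For $d\ge3$, recovery is at best logarithmically stable, even from all levels.

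## 1 Introduction

Many learning tasks need a distance between distributions that ignores rigid motions. The Gromov–Wasserstein distance (Mémoli, 2011) provides one, at the price of a non-convex optimization. The QDOT paper (Anonymous), cited below as [QDOT], proposes an explicit alternative. Each quantile level $q$ defines an anchor $m(q)$, a mean weighted towards the points whose norm is near the $q$-quantile of the norm. Every point is then described by its distances to the anchors.

The integral variant in [QDOT] has two forms. Its Definition 4 uses a single coupling for all levels, and its Theorem 3 shows by trilateration that this gives a metric when the anchors span the space. Its Algorithm 2 solves a separate one-dimensional problem at each level. This is the source of its speed, but it forgets which distances belong to the same point, so trilateration no longer applies. Appendix B.4 of [QDOT] nevertheless treats the two forms as equally discriminating. *Does the sorted quantity determine the shape, and how finely?*

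One related line of work compares distance profiles, the laws of the distance to a fixed point. These can fail to separate spaces even when every point of the space serves as a viewpoint (Mémoli, 2011). Hur, Khoo & Wang (2026) obtain a metric by using joint laws of the distances to pairs of viewpoints. Sorting discards exactly this joint information.

Another line of work is tomography. Uniqueness from spherical means with known centers is classical (Agranovsky & Quinto, 1996). It holds when the centers lie in the zero set of no nonzero harmonic polynomial, and it fails on varieties of codimension two (see Agranovsky, 2015, Sections 4 and 6). The exponent $1/(d-1)$ appears in $L^2$ approximation by radial functions (Maiorov, 2003). For linear projections, Basu & Bresler (2000) use moments to handle unknown viewing angles in the plane, and Cholaquidis (2026) finds the modulus $1/\log(1/\varepsilon)$ for known directions in a cap. In our problem the centers are unknown, depend nonlinearly on the distribution, and fill only a curve. To our knowledge, this case has not been studied. Our contributions are as follows.

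**Metric Property.** Spanning means that no linear form vanishes on the anchors. We show that the sorted quantity is a metric if no *polynomial* vanishes on them. The proof recovers the unknown anchors by a parity argument.

**Failure for Algebraic Anchors.** Spanning does not suffice in any dimension $d\ge2$. For $d\ge3$, excluding polynomials up to any fixed degree does not suffice either. For a family of shapes made of concentric shells, identifiability depends on the arithmetic of the radii.

**Resolution and Stability.** We find the sharp resolution of $k$ levels against all competing shapes in the same space, whatever their anchors. For $d\ge3$ we also show that the sorted quantity can be exponentially smaller than the shared-coupling one.

## 2 Preliminary

A *shape* in $\mathbb R^d$ is a compactly supported probability measure with mean zero. Two shapes are *isometric* if, after padding with zero coordinates, one is an orthogonal image of the other. We write $\mathcal W_p$ for the Wasserstein distance and fix $1\le p<\infty$ and $\sigma>0$. Errors are measured by the earth mover's distance under orthogonal maps,

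$$\mathcal D(\mu,\nu)=\min_{R\in O(d)}\mathcal W_1(R_\#\mu,\nu).$$

**Definition 1 (Anchors [QDOT])** *For a shape $\mu$ and $r\in\mathbb R$, put*

$$Z_\mu(r)=\int e^{-\sigma(|x|-r)^2}d\mu,\qquad A_\mu(r)=\int x\,e^{-\sigma(|x|-r)^2}d\mu,\qquad \gamma_\mu=A_\mu/Z_\mu .$$

*Let $r_\mu$ be the left-continuous quantile function of $|x|$ under $\mu$. The anchor at level $q\in(0,1)$ is $m_\mu(q)=\gamma_\mu(r_\mu(q))$.*

The functions $Z_\mu$ and $A_\mu$ are entire, so $\gamma_\mu$ is real-analytic. Anchors are equivariant: $m_{R_\#\mu}=Rm_\mu$. We call $\mu$ *spanning* if its anchors span $\mathbb R^d$. This is the condition under which [QDOT] proves the metric property of

$$\mathcal{IQD}_p(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\Big(\int_0^1\!\!\int\big||x-m_\mu(q)|-|y-m_\nu(q)|\big|^p\,d\pi\,dq\Big)^{1/p}.$$

We call $\mu$ *solid* if it dominates a positive multiple of Lebesgue measure on some ball. Constants $c,C>0$ may depend on $\mu$, $\sigma$ and $p$, and on nothing else.

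## 3 Main Results

### 3.1 Sorted IQDOT

The *profile* $\mu_a$ of $\mu$ at $a\in\mathbb R^d$ is the law of $|x-a|$ under $\mu$.

**Definition 2 (Sorted IQDOT)** *For shapes $\mu,\nu$ and levels $\mathbf q\in(0,1)^k$, put*

$$\mathcal S_{\mathbf q}(\mu,\nu)=\frac1k\sum_{i=1}^k\mathcal W_p\big(\mu_{m_\mu(q_i)},\nu_{m_\nu(q_i)}\big),\qquad \mathcal S(\mu,\nu)=\int_0^1\mathcal W_p\big(\mu_{m_\mu(q)},\nu_{m_\nu(q)}\big)\,dq .$$

The first quantity is the output of Algorithm 2 of [QDOT], and the second uses all levels. Both are isometry-invariant pseudometrics. By left continuity, $\mathcal S=0$ exactly when the profiles agree at every level.

**Definition 3 (Transcendence Degree)** *Let $\tau(\mu)$ be the dimension of the Zariski closure in $\mathbb C^d$ of the anchors of $\mu$. We call $\mu$ transcendental if $\tau(\mu)=d$, that is, if no nonzero polynomial vanishes on all its anchors.*

### 3.2 Theoretical Results

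**Theorem 1 (Metric Property of Sorted IQDOT)** *Let $\mu$ be a transcendental shape in $\mathbb R^d$, and let $\nu$ be any shape in $\mathbb R^s$ with $s\le d$. If $\mathcal S(\mu,\nu)=0$, then $\mu$ and $\nu$ are isometric. Consequently, $\mathcal S$ is a metric on the isometry classes of transcendental shapes of all dimensions.*

No density is required, and nothing is assumed about the anchors of $\nu$. The proof is in Appendix B.1. The next result, proved in Appendix B.2, is a partial converse.

**Theorem 2 (Failure for Algebraic Anchors)**

*(1) **Point clouds.** For every $d\ge2$ and $\sigma>0$, there are two non-isometric spanning shapes in $\mathbb R^d$ with $\mathcal S=0$, each uniform on $2\max(4,d+1)+2$ points.*

*(2) **Solid shapes.** Let $\mu$ be solid and spanning, with $\tau(\mu)\le d-2$. Then there is an infinite-dimensional space $\mathcal F\subset C_c^\infty(\mathbb R^d)$ such that the measures $\mu+f\,dx$, for $f\in\mathcal F$ and $\|f\|_\infty\le c$, are pairwise non-isometric shapes with the anchors of $\mu$ and with $\mathcal S(\mu,\mu+f\,dx)=0$.*

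All our counterexamples also share the law of $|x|$. Adding that law to the data, or using it to normalize the scale, therefore does not help.

Transcendence is generic, as is a second-order condition needed below. Define the *moment polynomials*

$$P_j(a)=\int|x-a|^{2j}\,d\mu(x),\qquad j\ge0. \tag{1}$$

**Definition 4 (Regular Shape)** *A shape is regular if it has a density, is transcendental, and the pairs $(\nabla P_j(0),D^2P_j(0))$, $j\ge1$, span $\mathbb R^d\times\mathrm{Sym}_d$, where $\mathrm{Sym}_d$ is the space of symmetric matrices.*

**Proposition 1 (Genericity)** *There is a shape $\mu_*$ in $\mathbb R^d$ with a smooth density and the following property. For every shape $\mu$ with a density, $(1-t)\mu+t\mu_*$ is solid and regular for all but countably many $t\in(0,1]$.*

The proof is in Appendix B.3.

### 3.3 Finitely Many Levels and Finite Precision

An implementation uses finitely many levels. We measure what they miss by

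$$\mathcal R_{\mathbf q}(\mu)=\sup\{\mathcal D(\mu,\nu):\ \nu\text{ is a shape in }\mathbb R^d,\ \mathcal S_{\mathbf q}(\mu,\nu)=0\}.$$

**Theorem 3 (Sharp Resolution)** *Let $d\ge2$ and $k\ge1$.*

*(1) If $\mu$ is solid and spanning, then $\mathcal R_{\mathbf q}(\mu)\ge c\,k^{-1/(d-1)}$ for every $\mathbf q\in(0,1)^k$.*

*(2) If $\mu$ is regular, then $\mathcal R_{\mathbf q}(\mu)\le C\,k^{-1/(d-1)}$ for almost every $\mathbf q\in(0,1)^k$.*

The proof is in Appendix B.4. For $d\ge3$, matching the sampling accuracy $n^{-1/d}$ therefore takes $k\gtrsim n^{1-1/d}$ levels. With that many levels, the $\mathcal O(kn\log n)$ algorithm is no longer quasi-linear. Finite precision imposes a stronger limit.

**Theorem 4 (Exponential Instability)** *Let $d\ge3$, and let $\mu$ be solid and spanning. For every small $\varepsilon>0$ there is a shape $\nu$, supported in $\operatorname{supp}\mu$ and with the same anchors, such that*

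$$\sup_q\mathcal W_p\big(\mu_{m_\mu(q)},\nu_{m_\nu(q)}\big)\le\varepsilon,\qquad \min\{\mathcal D(\mu,\nu),\,\mathcal{IQD}_p(\mu,\nu)\}\ge c\,\big(\log\tfrac1\varepsilon\big)^{-1/(d-1)} .$$

Thus no bound $\mathcal{IQD}_p\le C\mathcal S^\alpha$ with $\alpha>0$ holds near any such shape, even where both quantities are metrics. The proof is in Appendix B.5. With exact arithmetic, and with competitors restricted to clouds of the same size, few levels suffice generically.

**Proposition 2 (Generic Point Clouds)** *Let $d\ge2$ and $n\ge\binom{d+2}2$, and suppose the numbers $\lceil nq_i\rceil$ take at least $d+1$ values. For almost every $X\in(\mathbb R^d)^n$, every $Y\in(\mathbb R^d)^n$ with $\mathcal S_{\mathbf q}(X,Y)=0$ is isometric to $X$. Here a cloud stands for its centered uniform measure.*

Appendix B.6 deduces this from a theorem of Gortler, Theran & Thurston (2019).

## 4 Examples

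### 4.1 Concentric Shells

Fix radii $0<s_0<\dots<s_d$, small affinely independent vectors $v_0,\dots,v_d$ with sum zero, and a nonzero smooth bump $\beta\ge0$ supported close to $0$. Consider the density

$$\sum_{j=0}^d w_j\,\beta(|x|-s_j)\,e^{\sigma|x|^2}|x|^{1-d}\Big(1+d\,\frac{v_j\cdot x}{|x|^2}\Big), \tag{2}$$

where $w_j$ gives the $j$-th term mass $1/(d+1)$. On each sphere within the $j$-th shell, the conditional mean of $x$ is $v_j$. Hence (2) is a smooth solid shape. In $A/Z$ the common factor $e^{-\sigma r^2}\int\beta(t)e^{2\sigma rt}dt$ cancels, leaving

$$\gamma(r)=\frac{\sum_jw_je^{2\sigma s_jr}v_j}{\sum_jw_je^{2\sigma s_jr}} .$$

In barycentric coordinates, a polynomial of degree at most $N$ is a form of degree exactly $N$. Distinct exponentials are linearly independent on any bounded infinite set. So the restrictions of these polynomials to the anchors form a space of dimension

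$$\#\Big\{\sum_j\alpha_js_j:\ \alpha\in\mathbb Z_{\ge0}^{d+1},\ |\alpha|=N\Big\}. \tag{3}$$

Taking $N=1$ shows that the shape is spanning. The growth of (3) in $N$ gives

$$\tau=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{s_1-s_0,\dots,s_d-s_0\}.$$

### 4.2 Dependence on the Radii

In $\mathbb R^3$, the radii $1,\sqrt2,\sqrt3,\sqrt5$ give $\tau=3$. By Theorem 1, $\mathcal S$ separates this shape from every non-isometric shape in $\mathbb R^3$. The radii $1,2,3,4$ give $\tau=1$, with anchors on a twisted cubic. By Theorem 2, this shape is indistinguishable from an infinite-dimensional family of smooth shapes.

For $d\ge3$ and any $N\ge1$, take $s_j=s_0+(N+1)^{j-1}$ for $j\ge1$. The sums in (3) are then distinct, so no nonzero polynomial of degree at most $N$ vanishes on the anchors. Yet $\tau=1$, so Theorem 2 applies. The hypothesis of Theorem 1 therefore cannot be truncated at any degree.

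## 5 Conclusion

Sorted IQDOT is a metric on generic shapes, and this follows from the transcendence of the anchor curve. Its resolution with $k$ levels has order $k^{-1/(d-1)}$, and for $d\ge3$ it is exponentially unstable. We leave three questions open: (1) identifiability when $\tau(\mu)=d-1$; (2) whether Theorem 1 extends to non-transcendental competitors of higher dimension; and (3) whether the exponent in Theorem 4 is sharp for generic shapes.

## References

M. Agranovsky. Ruled nodal surfaces of Laplace eigenfunctions and injectivity sets for the spherical mean Radon transform in $\mathbb R^3$. arXiv:1504.01250, 2015.

M. Agranovsky and E. T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. *J. Funct. Anal.* 139, 1996.

Anonymous. QDOT: An efficient quantile-weighted distance metric for geometric comparison via optimal transport. Manuscript.

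S. Basu and Y. Bresler. Uniqueness of tomography with unknown view angles. *IEEE Trans. Image Process.* 9, 2000.

A. Cholaquidis. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456, 2026.

S. J. Gortler, L. Theran and D. P. Thurston. Generic unlabeled global rigidity. *Forum Math. Sigma* 7, 2019. arXiv:1806.08688.

J. Harris. *Algebraic Geometry: A First Course.* Springer, 1992.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

Y. Hur, Y. Khoo and J. Wang. Distance profile distance hierarchy for Gromov–Wasserstein. arXiv:2612.37398, 2026.

V. Maiorov. On best approximation of classes by radial functions. *J. Approx. Theory* 120, 2003.

F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.

## A Additional Background

**Complex Varieties.** We use the following standard facts (Harris, 1992; for A4, Heintz, 1983).

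- **(A1)** If a polynomial map $\mathbb C^d\to\mathbb C^K$ has rank $d$ somewhere, the Zariski closure $W$ of its image is irreducible of dimension $d$. Outside a proper subvariety of $W$, all fibers have the same finite, nonzero cardinality.
- **(A2)** The restrictions of polynomials of degree at most $N$ to an affine variety of dimension $\tau$ form a space of dimension $\asymp N^\tau$.
- **(A3)** A morphism from an irreducible variety to $\mathbb C^d$ with dense image is a submersion on a dense Zariski-open set of smooth points.
- **(A4)** If a variety is defined by $K$ equations of degree at most $e$, the degrees of its irreducible components sum to at most $e^K$. Taking the closure of a linear projection does not increase the degree. A proper irreducible subvariety of $\mathbb C^d$ of degree $e'$ lies in a hypersurface of degree at most $e'$.

**Polynomial Approximation.** By Bernstein's inequality on great circles, a polynomial $f$ of degree $n$ is $n\|f\|_\infty$-Lipschitz on the unit sphere, for the geodesic distance. By Jackson's theorem, every $1$-Lipschitz function on a ball of radius $L$ is uniformly within $C_dL/N$ of a polynomial of degree $N$. A polynomial of degree $N$ bounded by $1$ on $[-1,1]^d$ has coefficients bounded by $C_d^N$.

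**Unlabeled Rigidity.** A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Let $d\ge2$, and let $G$ be a graph with at least $d+2$ vertices whose labeled edge lengths determine every generic configuration in $\mathbb R^d$ up to congruence. Gortler, Theran & Thurston (2019, Theorem 1.5) show that the unlabeled edge lengths then determine every generic configuration, among all configurations of $G$ in $\mathbb R^d$, up to congruence and an automorphism of $G$.

## B Proofs

Throughout, $P_j$ and $Q_j$ are the polynomials (1) of $\mu$ and $\nu$, extended to $\mathbb C^d$, and $\operatorname{supp}\mu\subset\{|x|\le L\}$. For an integer $K$ we write $P=(P_1,\dots,P_K)$ and $Q=(Q_1,\dots,Q_K)$. The equality $\mu_a=\nu_b$ implies $P(a)=Q(b)$. These polynomials and their Laplacian recursion are classical tools for known centers (Agranovsky & Quinto, 1996).

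### B.1 Proof of Theorem 1

**Lemma 1** *Let $\mu,\nu$ be shapes in $\mathbb R^d$.*

*(a) $P_1(a)=|a|^2+P_1(0)$, and $\Delta P_j=2j(2j+d-2)P_{j-1}$.*

*(b) If $\mu$ is spanning, then $DP(0)$ is injective for all large $K$.*

*(c) If $P_j(0)=Q_j(0)$ and $\nabla P_j(0)=\nabla Q_j(0)$ for all $j$, then $A_\mu=A_\nu$ and $m_\mu=m_\nu$.*

*(d) If $P_j=Q_j$ for all $j\le N$, then $\mu$ and $\nu$ have the same moments up to degree $N$.*

*(e) If $\mu$ is spanning, $m_\mu=m_\nu$, and $\mu,\nu$ are isometric, then $\mu=\nu$.*

**Proof.** Part (a) follows from centering and differentiation. Next,

$$P_j(0)=\int|x|^{2j}d\mu,\qquad \nabla P_j(0)=-2j\int|x|^{2j-2}x\,d\mu .$$

By the Weierstrass theorem, these numbers determine $\int\Phi(|x|^2)d\mu$ and $\int\Phi(|x|^2)x\,d\mu$ for every continuous $\Phi$. This gives (c). Likewise, a vector orthogonal to every $\nabla P_j(0)$ is orthogonal to every $A_\mu(r)$, which gives (b).

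For (d), apply the binomial theorem to $|x|^2-2a\cdot x=|x-a|^2-|a|^2$. It gives $\int(|x|^2-2a\cdot x)^jd(\mu-\nu)=0$ for all $a$ and all $j\le N$. The part of degree $j$ in $a$ gives $\int(a\cdot x)^jd(\mu-\nu)=0$.

For (e), an orthogonal map taking $\mu$ to $\nu$ fixes every anchor, so it is the identity. $\square$

**Proof of Theorem 1.** After padding, $\nu$ is a shape in $\mathbb R^d$, and $P(m_\mu(q))=Q(m_\nu(q))$ for all $q$.

*Step 1: the complex images have the same closure.* Take $K$ so large that $DP(0)$ is injective, and let $W$ be the Zariski closure of $P(\mathbb C^d)$. It has dimension $d$.

Let $H$ be the complex span of the anchors of $\nu$. If a polynomial $g$ vanishes on $Q(H)$, then $g\circ P$ vanishes on the anchors of $\mu$, hence identically. So $W\subset\overline{Q(H)}$, which forces $\dim H=d$.

Thus $\nu$ is spanning, and after enlarging $K$ the map $DQ(0)$ is injective too. For every such $K$, the varieties $W\subset\overline{Q(\mathbb C^d)}$ are irreducible of dimension $d$, so they coincide.

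*Step 2: the real images coincide.* By (A1), there is a proper subvariety $E\subset W$ outside which the fibers of $P$ and $Q$ have constant cardinalities $n_P$ and $n_Q$. The real points $a$ with $P(a)\notin E$ are dense in $\mathbb R^d$.

Choose such an $a$ in a real ball about $0$ on which $P$ is injective. By Lemma 1(a), every real point in the fiber through $a$ has norm $|a|$, and so equals $a$. The other points of the fiber come in conjugate pairs. Hence $n_P$ is odd. By the same argument, $n_Q$ is odd.

Now let $a$ be any real point with $P(a)\notin E$. The set $Q^{-1}(P(a))$ is invariant under conjugation and has odd cardinality, so it contains a real point. The set $Q(\mathbb R^d)$ is closed, because $Q_1$ is proper on $\mathbb R^d$. Therefore $P(\mathbb R^d)\subset Q(\mathbb R^d)$, and by symmetry the two sets are equal.

*Step 3: the anchors are congruent.* On this common set, the first coordinate is minimized only at $P(0)$, and also only at $Q(0)$. So $P(0)=Q(0)$. It follows that $P(a)=Q(b)$ implies $|a|=|b|$ for real $a,b$.

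For a unit vector $u$ and $t>0$, choose a unit vector $u_t$ with $P(tu)=Q(tu_t)$. Letting $t\to0$ along a subsequence gives a unit vector $u'$ with $DP(0)u=DQ(0)u'$. Since $DQ(0)$ is injective, there is a unique linear map $R$ with

$$DP(0)=DQ(0)R .$$

It takes unit vectors to unit vectors, so $R\in O(d)$. By uniqueness it does not depend on $K$. Replace $\nu$ by $(R^{-1})_\#\nu$, whose moment polynomials are $Q_j\circ R$. Lemma 1(c) then gives $m_\mu=m_\nu$.

*Step 4: conclusion.* Each $P_j-Q_j$ now vanishes on the anchors of $\mu$, hence identically. By Lemma 1(d) and compact support, $\mu=\nu$. For the last assertion of the theorem, take $\mu$ to be the shape of larger dimension. $\square$

### B.2 Proof of Theorem 2

**Proof of (1).** We place the anchors on two mirrors and use the classical fact that a measure odd under a reflection has zero profile on its mirror.

Let $\ell=\max(4,d+1)$, and let $G=(e^{-\sigma(i-j)^2})_{1\le i,j\le\ell}$, a positive definite matrix. Choose nonzero $u_1,u_2\in\mathbf 1^\perp\subset\mathbb R^\ell$ such that $Gu_1$ is supported on $\{1,2\}$ and $Gu_2$ on $\{3,4\}$. Each choice imposes only $\ell-1$ linear conditions, and the two vectors are independent. Complete them to $d$ independent vectors in $\mathbf 1^\perp$. Use these as the columns of a matrix $U$, scaled so that every row has norm less than $2$.

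For $i=1,\dots,\ell$, place two points on the sphere of radius $i$ whose sum is the $i$-th row of $U$. Obtain $X$ by adding the pair $\pm(\cos\theta,\sin\theta,0,\dots)$, and $Y$ by adding $\pm(\cos\theta,-\sin\theta,0,\dots)$. Here $\theta\in(0,\pi/2)$ is chosen so that the added points are new.

Both clouds are centered and have the same anchors, which are positive multiples of the rows of $GU$. These rows span $\mathbb R^d$, so the clouds are not isometric, by Lemma 1(e). Each anchor has first or second coordinate zero. Changing the sign of that coordinate fixes the anchor and exchanges the two added pairs. Hence the profiles agree at every level. $\square$

For (2), and for the later lower bounds, we need perturbations that leave the anchors in place. Suppose $\mu\ge c_0\,dx$ on the closed ball $B$ with center $x_0$ and radius $\varrho$. Let $\psi\ge0$ be a nonzero $C^N$ function, supported in $B$ and radial about $x_0$. For a real polynomial $h$ of degree at most $N$, put $f_h=h(\partial)\psi$. Integration by parts gives

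$$\int f_h(x)e^{-\xi\cdot x}dx=h(\xi)\int\psi(x)e^{-\xi\cdot x}dx, \tag{4}$$

so $h\mapsto f_h$ is injective. By the chain rule, there are polynomials $c_j^h$ of degree at most $N$, linear in $h$, such that for every smooth $\Psi$

$$h(\partial_a)\,\Psi(|a-x_0|^2)=\sum_{j=0}^Nc_j^h(a)\,\Psi^{(j)}(|a-x_0|^2).$$

Call $h$ *admissible* if $c_j^h(0)=0$ and $\nabla c_j^h(0)=0$ for all $j$. These are $(d+1)(N+1)$ linear conditions.

**Lemma 2** *If $h$ is admissible and $\|f_h\|_\infty\le c_0$, then $\nu=\mu+f_h\,dx$ is a shape with $A_\nu=A_\mu$ and $m_\nu=m_\mu$. Moreover, $\nu_a=\mu_a$ at every $a$ where all the $c_j^h$ vanish.*

**Proof.** For a polynomial $\Phi$, radial symmetry gives a polynomial $\Psi$ with $\int\Phi(|x-a|^2)\psi(x)dx=\Psi(|a-x_0|^2)$. Convolution commutes with $h(\partial)$, so

$$\int\Phi(|x-a|^2)f_h(x)\,dx=\sum_{j=0}^Nc_j^h(a)\,\Psi^{(j)}(|a-x_0|^2). \tag{5}$$

By admissibility, (5) and its gradient vanish at $a=0$. The choices $\Phi(t)=1$ and $\Phi(t)=t$ show that the nonnegative measure $\nu$ has mass one and mean zero. Lemma 1(c) then applies. The last claim follows from (5) and the Weierstrass theorem. $\square$

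Thus hiding $f_h$ from one viewpoint costs only $N+1$ conditions, while $h$ has $\binom{N+d}d$ coefficients.

**Proof of (2).** Fix a smooth $\psi$. Require $h$ to be admissible and every $c_j^h$ to vanish on all the anchors. By (A2), this imposes $O(N^{\tau(\mu)+1})=O(N^{d-1})$ linear conditions. The dimension of the solution space therefore tends to infinity with $N$. These spaces increase with $N$; let $\mathcal F$ be the union of their images under $h\mapsto f_h$. Lemmas 2 and 1(e) finish the proof. $\square$

### B.3 Proof of Proposition 1

Let $\mu_0,\mu_1$ be shapes and $\mu_t=(1-t)\mu_0+t\mu_1$. We show that each condition passes from one endpoint to all but countably many $t$.

Suppose $\mu_1$ is transcendental and has a density. Fix $N$. The functions $Z_{\mu_t}^{N-|\alpha|}A_{\mu_t}^\alpha$, $|\alpha|\le N$, are linearly independent at $t=1$. Some determinant of their values at fixed nodes is therefore a nonzero polynomial in $t$. Outside its roots, no nonzero polynomial of degree at most $N$ vanishes on $\gamma_{\mu_t}(\mathbb R)$. For $t>0$, the function $r_{\mu_t}$ takes infinitely many values in a bounded interval, so a polynomial vanishing on the anchors vanishes on $\gamma_{\mu_t}(\mathbb R)$. Taking all $N$ shows that $\mu_t$ is transcendental for all but countably many $t$.

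The second-order condition in Definition 4 says that some minor is nonzero, and each minor is a polynomial in $t$. If the condition holds at one endpoint, it holds for all but finitely many $t$.

It remains to find one smooth shape satisfying both conditions. Take a centered uniform cloud $(x_i)$ with distinct positive norms, such that the matrices $x_ix_i^\top$ span $\mathrm{Sym}_d$. If $(v,H)$ is orthogonal to every $(\nabla P_j(0),D^2P_j(0))$, then for every polynomial $\Phi$

$$\sum_i\Big[4\Phi''(|x_i|^2)\,x_i^\top Hx_i+2\Phi'(|x_i|^2)\,(\operatorname{tr}H-v\cdot x_i)\Big]=0 .$$

Hermite interpolation gives $x_i^\top Hx_i=0$ and $v\cdot x_i=\operatorname{tr}H$ for all $i$. So $H=0$ and $v=0$, and the cloud satisfies the second-order condition. By continuity, so does its convolution with a narrow smooth radial bump.

Let $\mu_*$ be a mixture of this smooth shape with a transcendental shape of the form (2), with weight outside the countable exceptional set. The first two paragraphs, applied with $\mu_1=\mu_*$, give the proposition. $\square$

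### B.4 Proof of Theorem 3

From now on we use $\psi(x)=(1-|x-x_0|^2/\varrho^2)_+^{2N+1}$, which is $C^{2N}$. The next lemma uses an extreme-point argument familiar from the theory of widths.

**Lemma 3** *Let $\mu$ be solid and spanning. Every space of admissible polynomials of dimension at least $\frac12\binom{N+d}d$ contains an $h$ with $\|f_h\|_\infty\le c_0$ such that $\nu=\mu+f_h\,dx$ satisfies $\mathcal D(\mu,\nu)\ge c/N$ and $\mathcal{IQD}_p(\mu,\nu)\ge c/N$.*

**Proof.** We first bound $\mathcal W_1(\mu,\nu)$ from below, using coordinates in which $B$ is the unit ball. On $B$, the functions $f_h$ form a space $F$ of polynomials of degree at most $n=4N+2$, with $\dim F\ge cn^d$. Lift them to the sphere $S^d$ by $\tilde f(x,x_{d+1})=f(x)$.

Let $\Lambda\subset S^d$ be a maximal $1/(2n)$-separated set. Bernstein's inequality gives $\|f\|_\infty\le2\max_\Lambda|\tilde f|$. The polytope $\{f\in F:\max_\Lambda|\tilde f|\le\frac12\}$ is therefore bounded. Let $f$ be one of its vertices. Then $\|f\|_\infty\le1$, and $|\tilde f|=\frac12$ at no fewer than $\dim F$ points of $\Lambda$. On the disjoint caps of radius $1/(4n)$ about these points, $|\tilde f|\ge\frac14$. The caps have total area at least $c$, so

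$$\int_B(1-|x|^2)f^2\,dx=\tfrac12\int_{S^d}|x_{d+1}|^3\tilde f^2\ge c .$$

Bernstein's inequality also gives $\sqrt{1-|x|^2}\,|\nabla f|\le n$. So the test function $(1-|x|^2)_+f$ is $(n+2)$-Lipschitz. Taking $f_h=c_0f$, Kantorovich duality yields $\mathcal W_1(\mu,\nu)\ge c/N$.

Return to the original coordinates. Choose $r_1,\dots,r_d$ so that the vectors $A_\mu(r_i)=A_\nu(r_i)$ form a basis. Their integrands are Lipschitz, so $\|R-I\|\le C\,\mathcal W_1(R_\#\mu,\nu)$ for all $R\in O(d)$. Hence

$$\mathcal W_1(\mu,\nu)\le L\|R-I\|+\mathcal W_1(R_\#\mu,\nu)\le C\,\mathcal W_1(R_\#\mu,\nu),$$

which proves the bound on $\mathcal D$.

Finally, write $m=m_\mu=m_\nu$. If $u\cdot m(q)=t$ for almost every $q$, then $u\cdot A_\mu=tZ_\mu$ on $\mathbb R$, by solidity and analyticity. Integrating over $r\in\mathbb R$ and using centering gives $t=0$, and then spanning gives $u=0$. So $(t,u)\mapsto\int_0^1|t-2u\cdot m(q)|\,dq$ is a norm. For $|x|,|y|\le L$ it follows that

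$$\int_0^1\big||x-m|-|y-m|\big|\,dq\ge\frac1{4L}\int_0^1\big||x|^2-|y|^2-2(x-y)\cdot m\big|\,dq\ge c|x-y| .$$

Therefore $\mathcal{IQD}_p\ge\mathcal{IQD}_1\ge c\,\mathcal W_1(\mu,\nu)$. $\square$

**Proof of (1).** Take the least $N$ with $(k+d+1)(N+1)\le\frac12\binom{N+d}d$. Then $N\le Ck^{1/(d-1)}$. Apply Lemma 3 to the admissible $h$ with $c_j^h(m_\mu(q_i))=0$ for all $i,j$. By Lemma 2, the resulting $\nu$ has $\mathcal S_{\mathbf q}(\mu,\nu)=0$. $\square$

For the upper bound we must locate the anchors of an arbitrary competitor.

**Lemma 4** *Let $\mu$ be regular. There is an integer $N_0$, depending only on $\mu$, with the following property. For every shape $\nu$ in $\mathbb R^d$, there are $R\in O(d)$ and a nonzero real polynomial $g$ of degree at most $N_0$ such that $\mu_a=\nu_b$ implies $g(a)=0$ or $b=Ra$.*

**Proof.** Fix $K$ so that the pairs $(\nabla P_j(a),D^2P_j(a))$, $j\le K$, span at $a=0$. They then span over $\mathbb C$ for all $a$ in a nonempty Zariski-open set $\Omega$. Put

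$$V=\{(a,b)\in\mathbb C^{2d}:P(a)=Q(b)\}.$$

Consider first the irreducible components of $V$ whose projections to the $a$-space are not dense. By (A4), a nonzero polynomial of degree at most $N_0=(2K)^K$ vanishes on all these projections. Let $g$ be its real or imaginary part, whichever is nonzero.

Let $V'$ be any other component. By (A3), a dense set of its points lie on local holomorphic sections $a\mapsto(a,b(a))$ over $\Omega$. Along such a section $P=Q\circ b$, and $DP$ has rank $d$, so $b$ has a local inverse $F$. Then $Q_j=P_j\circ F$ for $0\le j\le K$. Lemma 1(a), applied to both shapes, gives $\Delta(P_j\circ F)=(\Delta P_j)\circ F$. That is,

$$\operatorname{tr}\big[(DF\,DF^\top-I)\,(D^2P_j)\circ F\big]+\Delta F\cdot(\nabla P_j)\circ F=0\qquad(j\le K).$$

By the definition of $\Omega$, we get $DF\,DF^\top=I$, and so $DF^\top DF=I$. Differentiating shows that $\partial_iF\cdot\partial_j\partial_lF$ is antisymmetric in $i,j$. It is also symmetric in $j,l$, so it vanishes. Thus $b(a)=Ra+b_0$ for a complex matrix $R$ with $R^\top R=I$.

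Comparing linear terms in $P_1=Q_1\circ b$ gives $b_0=0$. Hence $P=Q\circ R$ identically, and $DP(0)=DQ(0)R$. This forces the real matrix $DQ(0)$ to have rank $d$. So $R$ is real, and it is the same for all sections of all such components. These components therefore lie in the graph of a single $R\in O(d)$. If there are none, take $R=I$. $\square$

**Proof of (2).** Since $\mu$ has a density, $r_\mu$ is injective. For a nonzero polynomial $g$, the analytic function $g\circ\gamma_\mu$ is nonzero, so $g(m_\mu(q))=0$ for only finitely many $q$.

Let $E$ be a finite-dimensional space of polynomials, and impose vanishing at the points $a_i=m_\mu(q_i)$ one at a time. For all but finitely many choices of $q_i$, each condition lowers the dimension, until it reaches zero. By Fubini's theorem, for almost every $\mathbf q$,

$$\text{no nonzero member of }E\text{ vanishes at }\dim E\text{ of the points }a_1,\dots,a_k. \tag{6}$$

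Fix $\mathbf q$ satisfying (6) for the polynomials of degree at most $N_0$ and, for every $N$, for the harmonic polynomials of degree at most $2N$. The latter space has dimension at most $CN^{d-1}$.

Suppose $\mathcal S_{\mathbf q}(\mu,\nu)=0$. Then $\nu$ lies within distance $2L$ of its first anchor. Being centered, it lies in $\{|x|\le4L\}$. We may therefore assume that $k$ is large.

By Lemma 4 and (6), after an orthogonal transformation of $\nu$ we have $m_\nu(q_i)=a_i$ for all but $C$ indices $i$. Every $P_j-Q_j$ vanishes at these $a_i$. Choose $N\ge ck^{1/(d-1)}$ so that the harmonic polynomials of degree at most $2N$ have dimension at most $k-C$.

If $j\le N$ and $P_{j-1}=Q_{j-1}$, then $P_j-Q_j$ is harmonic by Lemma 1(a), so it vanishes by (6). By induction from $P_0=Q_0=1$ and Lemma 1(d), the two shapes share all moments up to degree $N$. Jackson's theorem and Kantorovich duality give $\mathcal W_1(\mu,\nu)\le C/N$. $\square$

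### B.5 Proof of Theorem 4

We use the auxiliary-function device of transcendence theory: force a zero of high order by counting dimensions, then apply the Schwarz lemma.

Let $N$ be large, and let $M$ be the largest integer with $(M+d+1)(N+1)\le\frac12\binom{N+d}d$. Then $M\ge cN^{d-1}$. The functions

$$G_j(r)=Z_\mu(r)^N\,c_j^h(\gamma_\mu(r)),\qquad0\le j\le N,$$

are polynomials in $Z_\mu$ and $A_\mu$, hence entire. Require $h$ to be admissible and each $G_j$ to vanish to order $M$ at $0$. Lemma 3 provides such an $h$, for which $\nu=\mu+f_h\,dx$ has $\mathcal D$ and $\mathcal{IQD}_p$ at least $c/N$. We bound the two factors in each term of (5).

*The coefficients.* Since $\|f_h\|_\infty\le c_0$ and $\int\psi\ge C^{-N}$, equation (4) gives $|h|\le C^N$ on $[-1,1]^d$. So the coefficients of $h$ are at most $C^N$. In the definition of the $c_j^h$, each differentiation multiplies the total $\ell^1$ norm of the coefficients, in the variable $a-x_0$, by at most $N+2$. The coefficients of $c_j^h$ are therefore at most $N^{CN}$, and $|G_j|\le N^{CN}$ on the complex disc $|r|\le eL$.

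The Schwarz lemma gives $|G_j|\le e^{-M}N^{CN}$ on $[0,L]$. Since $Z_\mu\ge e^{-\sigma L^2}$ there,

$$|c_j^h(m_\mu(q))|\le e^{-M}N^{CN}\qquad\text{for all }q\text{ and }j. \tag{7}$$

*The derivatives.* Let $\Phi$ be a polynomial bounded by $1$ on $[0,9L^2]$. Put

$$u(s)=\Psi(s^2)=\int\Phi(|y|^2)\,\psi(y+x_0+se_1)\,dy .$$

Differentiating $\psi$ gives $|u^{(l)}|\le N^{CN}$ on $[-2L,2L]$ for $l\le2N$. On even polynomials, define

$$Tu(s)=\frac{u'(s)}{2s}=\frac12\int_0^1u''(\lambda s)\,d\lambda .$$

Then $\|(Tu)^{(l)}\|_\infty\le\|u^{(l+2)}\|_\infty$ on $[-2L,2L]$, and $\Psi^{(j)}(s^2)=T^ju(s)$. Hence $|\Psi^{(j)}|\le N^{CN}$ on $[0,4L^2]$ for $j\le N$.

Insert this bound and (7) into (5). By the Weierstrass theorem, the profiles of $\mu$ and $\nu$ at every anchor differ by at most $e^{-M}N^{CN}$ in total variation. Both profiles are supported in $[0,2L]$. Since $d\ge3$, we have $N\log N=o(M)$, so their $\mathcal W_p$ distance is at most $\exp(-cN^{d-1})$. Taking $N=\lceil C(\log\frac1\varepsilon)^{1/(d-1)}\rceil$ completes the proof. $\square$

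### B.6 Proof of Proposition 2

We work with uncentered clouds and translate the anchors accordingly. Let $U$ be a connected component of the full-measure open set on which the radii $\rho_j=|x_j-\bar x|$ are positive and distinct. It is a cone. On $U$, some $d+1$ levels select fixed distinct indices $i_0,\dots,i_d$, and their anchors are

$$m_l=\frac{\sum_jE_{i_lj}\,x_j}{\sum_jE_{i_lj}},\qquad E_{ij}=e^{-\sigma\xi_{ij}},\qquad\xi_{ij}=(\rho_i-\rho_j)^2 .$$

*The configuration $(X,m)$ is almost surely generic.* A relation $\sum_j\lambda_j\,d\rho_j=0$ means that $\lambda_j(x_j-\bar x)/\rho_j$ does not depend on $j$. So $X\mapsto\rho$ is a submersion at non-collinear clouds, and the functions $\xi_{ij}$, $i<j$, are linearly independent on $U$.

Suppose a nontrivial finite sum $\sum_\alpha g_\alpha(X)e^{-\sigma\alpha\cdot\xi(X)}$, with nonzero polynomials $g_\alpha$, vanishes on $U$. Choose $X$ at which the exponents are distinct and no $g_\alpha$ vanishes. Along $tX$ with $t\to\infty$, the term with the least $\alpha\cdot\xi$ dominates, a contradiction. Thus the points $(X,E)$ are Zariski dense.

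The rational map $(X,E)\mapsto(X,m)$ has Zariski-dense image. Indeed, since $n\ge2d+2$, there are $d+1$ unselected indices $j$. For each of them, varying $E_{i_lj}$ moves only $m_l$, in the direction $x_j-m_l$, and these directions generically span $\mathbb R^d$. Hence every nonzero rational polynomial in $(X,m)$ is a nonzero analytic function on $U$, and it vanishes on a null set.

*Labeled distances determine a generic $(X,m)$.* Suppose $|y_j-m'_l|=|x_j-m_l|$ for all $j,l$. An affine dependence among the $m'_l$ would put all the $x_j$ on a hyperplane, so there is none. Subtracting the squared equations for different $l$ then gives $y_j=Tx_j$ for an affine map $T$. Since $\binom{d+2}2$ generic points lie on no quadric, $|Tx-m'_l|^2=|x-m_l|^2$ holds identically. So $T$ is a congruence taking $m_l$ to $m_l'$.

If $\mathcal S_{\mathbf q}(X,Y)=0$, the complete bipartite graphs joining each cloud to its $d+1$ anchors have the same unlabeled edge lengths. The unlabeled rigidity theorem of Appendix A applies. Every automorphism of $K_{n,d+1}$ preserves its two sides, so $X$ and $Y$ are isometric. $\square$
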